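# Performance limits for lossless systems without Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindberg and Pates solved a standard output feedback problem for controllable lossless systems. They found that the optimal $H_2$ norm is $\sqrt{2\,\mathrm{tr}(CB)}$ and that, when there is no direct term, the optimal $H_\infty$ norm is $\sqrt2$. We give a short, self-contained proof of their theorem that uses no Riccati equations and no optimal control theory. The $H_2$ bound follows from one completion of squares and one contour integral, with or without a direct term. The $H_\infty$ bound follows from a constant perturbation that destabilises the loop whatever the controller.

***Keywords -*** **Optimal control, Lossless systems**

## I. Introduction

Lossless systems store and exchange energy without dissipating it. They serve as idealised models of transmission networks and flexible structures, and they are among the few systems whose best achievable feedback performance is known in closed form. The formulas are so simple that it is natural to ask for a derivation directly from conservation of energy.

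We give such a derivation for the following problem, posed in [1].

**Problem 1.** Connect the process

$$
\begin{aligned}
\dot x&=Ax+B(u+w_u),\quad x(0)=0,\\
z&=\begin{bmatrix}v\\u\end{bmatrix},\quad v=Cx+Du,\\
y&=Cx+D(u+w_u)+w_y,
\end{aligned}\tag{1}
$$

which has at least one state, in a well-posed loop with a controller

$$
\dot x_{\mathrm K}=A_{\mathrm K}x_{\mathrm K}+B_{\mathrm K}y,\quad x_{\mathrm K}(0)=0,\qquad u=C_{\mathrm K}x_{\mathrm K}+D_{\mathrm K}y.\tag{2}
$$

All matrices are real. Write $T(s)$ for the transfer function from $w=(w_u,w_y)$ to $z$. Determine the infima $\gamma^*_{H_2}$ and $\gamma^*_{H_\infty}$ of $\|T\|_{H_2}$ and $\|T\|_{H_\infty}$ over all such controllers.

Lindberg and Pates [1] proved that $\gamma^*_{H_2}=\sqrt{2\,\mathrm{tr}(CB)}$ when the process is controllable and lossless, and that $\gamma^*_{H_\infty}=\sqrt2$ when also $D=0$. Theirs is the only earlier proof of the full statement that we know of. It invokes the general $H_2$ and $H_\infty$ synthesis theorems of [2], identifies the stabilising solutions of four Riccati equations, and solves a Lyapunov equation. Nonzero $D$ is then treated by loop shifting and a further pair of Riccati equations [3].

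Our contribution is the proof in Section II. Apart from matrix algebra, it needs only Cauchy's theorem and the argument principle. It also explains the two formulas. The $H_2$ limit is the coefficient of $1/s$ at infinity in a closed-loop function, and no controller with finite cost can change that coefficient. The $H_\infty$ limit arises because the disturbances can feed energy into the process while hiding its state from the sensor. Section III relates this to the power system application in [1].

Several ingredients come from earlier work. Explicit LQG controllers for collocated flexible structures and lossless systems appear in [4], [5], and analytical $H_2$ and $H_\infty$ solutions for classes of electrical networks appear in [6]. Both controllers used below are given for $D=0$ in [1]. Hastir and Jacob [7] use the energy balance to complete the square in the linear-quadratic regulator problem, and record the factorisation of $I+G^*G$ that we need. Writing the closed loop as an affine function of one parameter is classical [8], as are contour integrals of our type [9] and homotopy proofs of stability under a quadratic constraint [10]. What we add is the trace identity (7)–(8) and the perturbation (12), which give the two output feedback lower bounds directly.

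## II. Fundamental limitations

We call a rational matrix *stable* if it is proper and has no poles in $\mathrm{Re}\,s\ge0$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and set $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{tr}(X^*Y)$. For stable $T$,

$$
\|T\|_{H_2}^2=\frac1{2\pi}\int_{-\infty}^{\infty}|T(j\omega)|^2\,d\omega,\qquad
\|T\|_{H_\infty}=\sup_{\omega\in\mathbb R}\,\max_{|w|=1}|T(j\omega)w|.
$$

Both norms are infinite if $T$ is not stable. Losslessness is expressed by condition (3) below.

**Theorem 1** (Lindberg and Pates [1]). *In Problem 1, let $(A,B)$ be controllable, and suppose that some positive definite $P$ satisfies*

$$
PA+A^{\mathsf T}P=0,\qquad PB=C^{\mathsf T},\qquad D+D^{\mathsf T}=0.\tag{3}
$$

*Then $\gamma^*_{H_2}=\sqrt{2\,\mathrm{tr}(CB)}$. When also $D=0$, we have $\gamma^*_{H_\infty}=\sqrt2$.*

**Remark 1.** Our lower bounds apply to every controller for which the norm is finite, and they are attained by internally stabilising controllers. The proof is therefore valid whether or not internal stability is required in Problem 1.

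**Proof.** Replacing $x$ by $P^{1/2}x$, we may assume that $A^{\mathsf T}=-A$ and $C=B^{\mathsf T}$. Put

$$
H(s)=C(sI-A)^{-1}B,\qquad G(s)=H(s)+D.
$$

The eigenvalues of $A$ lie on the imaginary axis. At every other point of that axis, $H$ and $G$ are skew-Hermitian.

Let $K$ be the transfer function of (2), and let $Q=(I-KG)^{-1}K$. Then $u=Q(Gw_u+w_y)$ and $v=Gu+Hw_u$, so

$$
T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix}
=\begin{bmatrix}H+GQG&GQ\\QG&Q\end{bmatrix}.\tag{4}
$$

We also use the familiar fact that damping stabilises the process. For real $N$,

$$
N+N^{\mathsf T}\succ0\quad\Longrightarrow\quad A-BNC\ \text{ is Hurwitz}.\tag{5}
$$

Indeed, if $\xi^*(A-BNC)=\lambda\xi^*$ with $|\xi|=1$, then $2\,\mathrm{Re}\,\lambda=-\xi^*B(N+N^{\mathsf T})B^{\mathsf T}\xi\le0$. Equality would give $\xi^*B=0$ and $\xi^*A=\lambda\xi^*$, contradicting controllability.

*The $H_2$ case:* Suppose that $\|T\|_{H_2}$ is finite, so that $T$ is stable and strictly proper. Let $S$ be the sum of its four blocks. Thus $S=H+W$, where $W=(I+G)Q(I+G)$.

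On the imaginary axis, away from the eigenvalues of $A$, we have $(I+G)^*(I+G)=I+G^*G$ and $(I+G)(I+G)^*=I+GG^*$. Hence $|W|^2=|GQG|^2+|GQ|^2+|QG|^2+|Q|^2$, and

$$
\begin{aligned}
|T|^2&=|H|^2+2\langle H,GQG\rangle+|W|^2,\\
|S|^2&=|H|^2+2\langle H,W\rangle+|W|^2.
\end{aligned}
$$

Subtracting, and using $H^*=-H$ and $\mathrm{Re}\,\mathrm{tr}\,H=0$, gives

$$
|T|^2-|S|^2=2\,\mathrm{Re}\,f,\qquad f=\mathrm{tr}\big(H(2I+QG+GQ+Q)\big).\tag{7}
$$

The rational function $f$ is stable, because cyclicity of the trace and (4) give

$$
\begin{aligned}
f&=\mathrm{tr}(H+HQG)+\mathrm{tr}(H+GQH)+\mathrm{tr}(QH)\\
&=\mathrm{tr}(T_{11}-DT_{21})+\mathrm{tr}(T_{11}-T_{12}D)+\mathrm{tr}(T_{21}-T_{22}D).
\end{aligned}\tag{8}
$$

Since $Q=T_{22}$ vanishes at infinity, (7) shows that $sf(s)\to2\,\mathrm{tr}(CB)$ as $s\to\infty$. By Cauchy's theorem on the right half-disc of radius $r$,

$$
\int_{-r}^{r}f(j\omega)\,d\omega=\int_{-\pi/2}^{\pi/2}re^{j\theta}f(re^{j\theta})\,d\theta\;\longrightarrow\;2\pi\,\mathrm{tr}(CB)\qquad(r\to\infty).
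$$

Integrating (7) therefore yields

$$
\|T\|_{H_2}^2=2\,\mathrm{tr}(CB)+\|S\|_{H_2}^2.\tag{9}
$$

It remains to achieve $S=0$. Let $N=(I+D)^{-1}$. Since $D$ is skew-symmetric, $N$ exists and $N+N^{\mathsf T}=2N^{\mathsf T}N\succ0$. Take the observer-based controller

$$
\dot x_{\mathrm K}=Ax_{\mathrm K}+Bu+BN(y-Cx_{\mathrm K}-Du),\qquad u=-NCx_{\mathrm K}.\tag{10}
$$

With $e=x-x_{\mathrm K}$, and using $I-ND=N$, the closed loop becomes

$$
\begin{aligned}
\dot x&=(A-BNC)x+BNCe+Bw_u,\\
\dot e&=(A-BNC)e+BN(w_u-w_y).
\end{aligned}
$$

It is internally stable by (5), and $T$ is strictly proper. If $w_u=w_y$, then $e=0$, and so $v+u=Ce=0$. This says that $S=0$, and hence $\gamma^*_{H_2}=\sqrt{2\,\mathrm{tr}(CB)}$.

*The $H_\infty$ case:* Now $D=0$, so $H=G$. For a complex vector $w=(w_u,w_y)$, write $z=(v,u)=T(j\omega)w$, where $T$ is stable. By (4), $v=G(j\omega)(u+w_u)$ away from the eigenvalues of $A$. This gives the power balance

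$$
\mathrm{Re}\,v^*u=-\mathrm{Re}\,v^*w_u,\tag{11}
$$

which extends by continuity to every $\omega\in\mathbb R\cup\{\infty\}$.

The controller $K=-\sqrt2I$ is internally stabilising by (5). It imposes $\sqrt2w_y=-(u+\sqrt2v)$, so by (11),

$$
2|w|^2-|z|^2=2|w_u|^2+2\sqrt2\,\mathrm{Re}\,v^*u+|v|^2=|\sqrt2w_u-v|^2\ge0.
$$

Thus $\gamma^*_{H_\infty}\le\sqrt2$.

For the lower bound, suppose that some controller achieves $\|T\|_{H_\infty}<\sqrt2$. Define

$$
\Delta=\frac1{\sqrt2}\begin{bmatrix}I&0\\-\sqrt2I&-I\end{bmatrix},\qquad d_t(s)=\det\big(I-t\Delta T(s)\big),\quad 0\le t\le1.\tag{12}
$$

If $w=t\Delta z$ and $z=T(j\omega)w$ for some $\omega\in\mathbb R\cup\{\infty\}$, then (11) reads $\mathrm{Re}\,v^*u=-t|v|^2/\sqrt2$. Consequently

$$
2|w|^2=t^2\big(|v|^2+|\sqrt2v+u|^2\big)=t^2(3-2t)|v|^2+t^2|u|^2\le|z|^2,
$$

because $1-t^2(3-2t)=(1-t)^2(1+2t)\ge0$. As $\|T\|_{H_\infty}<\sqrt2$, this forces $w=0$. So the closed curves $\omega\mapsto d_t(j\omega)$ avoid the origin. They vary continuously with $t$ and $d_0=1$, so all have winding number zero. Since $d_1$ is stable, the argument principle shows that it has no zero in $\mathrm{Re}\,s>0$.

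We now exhibit such a zero. The matrix $A+BC/\sqrt2$ has trace $|B|^2/\sqrt2>0$, so it has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda>0$. Let $\xi$ be a corresponding eigenvector and put $a=C\xi/\sqrt2$. Then $(\lambda I-A)\xi=Ba$, where $\lambda I-A$ is invertible. Hence $a\ne0$ and $G(\lambda)a=\sqrt2a$. By (4),

$$
\Delta T(\lambda)\begin{bmatrix}a\\-\sqrt2a\end{bmatrix}
=\Delta\begin{bmatrix}\sqrt2a\\0\end{bmatrix}
=\begin{bmatrix}a\\-\sqrt2a\end{bmatrix}.
$$

Thus $d_1(\lambda)=0$, a contradiction, and $\gamma^*_{H_\infty}=\sqrt2$. ∎

**Remark 2.** The choice of $\Delta$ has a simple meaning. With $D=0$, substituting $w=\Delta z$ into (1) gives

$$
\dot x=\big(A+BC/\sqrt2\big)x+Bu,\qquad y=-u/\sqrt2.
$$

The process disturbance supplies negative damping, while the sensor noise removes the state from the measurement. No controller can stabilise the result.

## III. Implications for power system control

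This section describes what the proof says about the application and the control laws in [1].

### A. Swing equation models

After linearisation and elimination of the internal buses, the undamped model in [1] is

$$
M\ddot\theta=-LL^{\mathsf T}\theta+u+w_u,\qquad y=\dot\theta+w_y.
$$

Here $M$ is diagonal with inertias $M_1,\dots,M_n>0$, and the network matrix $L$ has full column rank. With state $x=(\dot\theta,L^{\mathsf T}\theta)$, the matrix $[\,B\ \ AB\,]$ has full row rank, and (3) holds with $P=\mathrm{diag}(M,I)$ and $D=0$. As found in [1], this gives

$$
\gamma^*_{H_2}=\sqrt{2\left(\frac1{M_1}+\dots+\frac1{M_n}\right)},\qquad\gamma^*_{H_\infty}=\sqrt2.
$$

The proof shows why the network is absent from the $H_2$ limit. The contour integral depends only on $\lim_{s\to\infty}sG(s)=M^{-1}$. This is the jump in frequency caused by an impulse of power, before any of that power has flowed along the lines. The $H_\infty$ argument uses only the sign of $\mathrm{tr}(CB)$, so the sizes of the inertias play no role there.

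### B. Optimal control structures

Under the hypotheses of Theorem 1, equation (9) gives the exact excess cost of every controller with finite $H_2$ norm. Such a controller is optimal precisely when $S=0$, that is, when

$$
Q=-(I+G)^{-1}H(I+G)^{-1}.
$$

Since $K=(I+QG)^{-1}Q$, the optimal transfer function is unique, and (10) realises it. For $D=0$ it reduces to the law $K(s)=-C(sI-A+2BC)^{-1}B$ used in [1].

## IV. Conclusions

The theorem of Lindberg and Pates has been proved in full without the general $H_2$ and $H_\infty$ synthesis theory. For a controllable lossless process, the $H_2$ limit follows from the identity (9). When there is no direct term, the $H_\infty$ limit follows from the power balance (11) and the constant perturbation (12).

## References

[1] J. Lindberg and R. Pates, "Fundamental limitations on the control of lossless systems," arXiv:2206.11636, 2022.

[2] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Autom. Control*, vol. 34, no. 8, pp. 831–847, 1989.

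[3] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[4] A. V. Balakrishnan, "Compensator design for stability enhancement with collocated controllers: explicit solutions," *IEEE Trans. Autom. Control*, vol. 38, no. 3, pp. 505–507, 1993.

[5] M. Bucolo, A. Buscarino, L. Fortuna, and M. Frasca, "LQG control of linear lossless positive-real systems: the continuous-time and discrete-time cases," *Int. J. Dynamics and Control*, vol. 10, pp. 1075–1083, 2022.

[6] R. Pates, "Passive and reciprocal networks: From simple models to simple optimal controllers," arXiv:2201.12228, 2022.

[7] A. Hastir and B. Jacob, "LQ optimal control for infinite-dimensional passive systems," arXiv:2506.03882, 2025.

[8] D. C. Youla, H. A. Jabr, and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II: The multivariable case," *IEEE Trans. Autom. Control*, vol. 21, no. 3, pp. 319–338, 1976.

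[9] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[10] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, pp. 819–830, 1997.
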